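\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}[condition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[condition]{Theorem}
\newtheorem{lemma}[condition]{Lemma}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\De}{\Delta}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\la}{\lambda}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cW}{\mathcal W}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Jump regression with random delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a jump regression with random slopes, a jump $z$ of the regressor $Z$ causes a jump $(\be+\eta)z$ of $Y$. We let this response arrive after a random delay with a known bound $\tau_n\le 1/8$, so that neither times nor sizes reveal which jumps belong together. The data are $n$ observations on $[0,1]$, the jumps are of L\'evy type with activity $\al\in(0,2)$, and the slopes are bounded. We show that $\be$ can be estimated even if the delays do not shrink, and that the optimal rate is then $\sqrt{\log n}$. If the non-zero slopes stay away from zero, we obtain a feasible central limit theorem and the optimal rate for all delay bounds. It is $(\tau_n^{-1}\log(1+\tau_nN_n))^{1/2}$, exactly if $\tau_nN_n\ge\log^4n$ and up to a factor $\log n$ otherwise. Here $N_n=n^{\al/2}$ if $\al<1$, $Z$ has no Brownian part and $Y$ has an independent one with constant volatility. For continuous It\^o parts with bounded coefficients and arbitrary dependence on the jumps, $N_n=n^{\al/(2+\al)}$.
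\end{abstract}

\textit{Keywords and Phrases:} Broken sample, central limit theorem, jump regression, lead-lag, minimax rate, Poisson process

\smallskip
\textit{AMS Subject Classification:} 62M09, 62C20, 60G51, 60G55

\section{Introduction}

How strongly an asset price $Y$ responds to the jumps of a risk factor $Z$ is a basic question in high-frequency econometrics. \cite{tb} and \cite{ltt} study it under the exact relation $\De Y_t=\be\De Z_t$ at the jump times of $Z$. \cite{vy} argue that this relation is too rigid and replace it by
\begin{align}\label{vy}
\De Y_t=(\be+\eta_t)\De Z_t
\end{align}
with bounded, centred and i.i.d.\ $\eta_t$. Then $\be$ is an average, and on a fixed time interval it has to be learnt from infinitely many small jumps. For $n$ observations and an $\al$-stable subordinator $Z$ they reach rates up to $n^{\al/4}$ by averaging ratios of large increments.

In both models the response is immediate, whereas prices often react late. For this reason \cite{lttc} measure the response on a coarser time scale, and \cite{bbln} realign mistimed jumps. Under exact proportionality a late response can still be recognised by its size. Under \eqref{vy} a response can be recognised by its time. If slope and delay are both random, then both labels are lost, and a small jump of $Z$ has many candidate responses in $Y$. It is not obvious that $\be$ can be estimated at all.

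We determine how much information is left. Let the delays be bounded by a known $\tau_n$, and put
\begin{align}\label{defI}
\cI_n(N)=\frac{\log(1+\tau_nN)}{\tau_n},\qquad\text{with }\cI_n(N)=N\text{ if }\tau_n=0.
\end{align}
Our results say that $N$ usable jumps are worth $\cI_n(N)$ matched pairs. Precisely, we assume L\'evy jumps of activity $\al\in(0,2)$ and bounded slopes whose non-zero values stay away from zero. The optimal rate for $\be$ is then $\cI_n(N_n)^{1/2}$, exactly if $\tau_nN_n\ge\log^4n$ and up to a factor $\log n$ otherwise. We have $N_n=n^{\al/2}$ for a pure jump regressor with $\al<1$ and independent Brownian noise of constant volatility in $Y$. We have $N_n=n^{\al/(2+\al)}$ if the continuous parts are It\^o processes with bounded coefficients and arbitrary dependence on the jumps. In both cases an explicit estimator achieves this and satisfies a feasible central limit theorem.

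Two consequences stand out. In the pure jump case, delays up to $n^{-\al/2}$ cost at most a logarithmic factor, although they span a growing number of sampling intervals. At the other end, $\be$ and the time profile of the response can be estimated from one path on $[0,1]$ even if the delays do not shrink. The optimal rate is then $\sqrt{\log n}$ for every $\al$, and this holds without the restriction on small slopes. The replications which a long time horizon would provide are supplied by the different orders of magnitude of the jumps.

Lead-lag times have been estimated by \cite{hry} for continuous semimartingales with a deterministic lag, and by \cite{shk} for point processes over a long horizon. Recovering a delay distribution from unmatched points is the $M/G/\infty$ problem of \cite{brown}. The use of cross-covariances in that problem, see \cite{bril} and \cite{gold}, underlies our estimator at each single jump size. That unmatched samples carry only bounded information, however large they are, is known under regularity conditions from the broken sample problem; see \cite{bh} and \cite{jwx}. Those papers test against independence. Our lower bound has to compare two dependent models over a growing range of jump sizes, and it also uses the idea of hiding small jumps in a Brownian motion, as in \cite{jr}. We are not aware of earlier rates or lower bounds for a jump regression in which both slopes and delays are random.

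Section \ref{sec:set} introduces the model. Section \ref{sec:res} contains the estimator, its limit theory and the optimal rates. The proofs are in Section \ref{sec:proof}.

\section{Setting}\label{sec:set}

Let $\nu$ be a L\'evy measure and $Q$ the law of a pair $(B,L)$ with values in $\R\times[0,1]$. We call $B$ the slope and $L$ the lag. They may be dependent. Let $\mu$ be a Poisson random measure on $\R^3\times[0,1]$ with intensity $ds\,\nu(dz)\,Q(db,dl)$. An atom $x=(s,z,b,l)$ causes
\[
\text{a jump $z$ of $Z$ at time $s$}\qquad\text{and}\qquad\text{a jump $bz$ of $Y$ at time $s+\tau_nl$.}
\]
The points $(s,z)$ form a time-homogeneous Poisson random measure, and so do the points $(s+\tau_nl,bz)$. Let $J$ and $\bar J$ be the associated pure jump L\'evy processes, with jumps of size at most one compensated. We set
\begin{align*}
Y_t&=\int_0^ta_sds+\int_0^t\sigma_sdW_s+\bar J_t+X_t,\\
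Z_t&=\int_0^ta'_sds+\int_0^t\sigma'_sdW'_s+J_t,\qquad 0\le t\le 1.
\end{align*}
The idiosyncratic part $X$ is a pure jump L\'evy process of the same form, independent of $\mu$ and with L\'evy measure $\nu'$. We observe $(Y,Z)$ at the times $i\De_n$, $0\le i\le n$, where $\De_n=1/n$, and write $\De_i^nY=Y_{i\De_n}-Y_{(i-1)\De_n}$. The parameters of interest are
\[
\be=\E[B]\qquad\text{and}\qquad\be(q)=\E[B\one_{\{L\le q\}}],\quad 0<q\le1.
\]
Thus $\be(q)$ is the mean response to a unit jump after time $q\tau_n$, and $\be(1)=\be$.

\begin{condition}\label{cond}
The bound $\tau_n\in[0,1/8]$ is known. For some $0<\al<2$ and a known $K\ge2$:
\begin{itemize}
\item[(i)] $(\nu+\nu')(|z|>r)\le Kr^{-\al}$ for $0<r\le1$, and $\nu(r<|z|\le2r)\ge r^{-\al}/K$ for $0<r\le1/K$.
\item[(ii)] $|B|\le K$ and $\Var(B)\ge1/K$.
\item[(iii)] The processes $a,a',\sigma,\sigma'$ are measurable and bounded by $K$. Each of $W$ and $W'$ is a Brownian motion in some filtration for which its integrand is progressively measurable. No further assumption is made on their joint law with $\mu$ and $X$.
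\end{itemize}
\end{condition}

The model may change with $n$ as long as $\al$ and $K$ stay fixed, so all upper bounds below are uniform. Some results use the following additional assumptions.

\begin{condition}
\begin{itemize}
\item[(G)] The slopes have a gap at zero: $\P(0<|B|<1/K)=0$.
\item[(P)] The regressor is of pure jump type with summable jumps: $\al<1$ and $\sigma'=0$. Moreover, $\sigma$ is a constant and $W$ is independent of $(\mu,X)$.
\end{itemize}
\end{condition}

\begin{remark}
\begin{itemize}
\item[(i)] For $\tau_n=0$, $X=0$ and $B=\be+\eta$ we recover \eqref{vy}. Condition \ref{cond}(i) covers stable and tempered stable jumps, one-sided or not. Assumption (G) allows slopes of both signs and jumps without any response. Both (G) and (P) hold in the finite horizon simulations of \cite{vy}.
\item[(ii)] It matters that the response is a jump. Suppose that $bz$ were instead spread linearly over $[s,s+\tau]$ for a fixed $\tau>0$, with $W$ independent of everything else and $\sigma\neq0$ constant. Shifting all slopes would then only change the drift of $Y$, and by Girsanov's theorem no consistent estimator of $\be$ would exist.
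\end{itemize}
\end{remark}

\section{Main results}\label{sec:res}

The estimator does not try to match jumps. It filters both processes to one order of magnitude at a time and measures the covariance of the filtered increments.

Let $u_n>0$ and $0<\delta_n\le1$ be tuning parameters. Let $g$ and $\psi$ be the odd continuous functions with
\begin{align*}
g(z)&=1\ \text{ on }[3/4,3],& g&=0\ \text{ on }[0,1/2]\cup[4,\infty),\\
\psi(y)&=y\ \text{ on }[\delta_n,9K],& \psi&=0\ \text{ on }[0,\delta_n/2]\cup[18K,\infty),
\end{align*}
which are linear in between, and put $f(z)=zg(z)\ge0$. We use the sizes $r_k=(400K^4)^ku_n$ for all $k\ge0$ with $r_k\le1/(4K)$. At size $r_k$ we write
\[
g_i=g(\De_i^nZ/r_k),\qquad f_i=f(\De_i^nZ/r_k),\qquad\psi_j=\psi(\De_j^nY/r_k).
\]
Let $m=\max(1,\lceil\tau_n/\De_n\rceil)$, $m'=\lfloor qm\rfloor$ and $p_n=\lfloor n/(7m)\rfloor$. For $0\le p<p_n$ let $\cW_p=\{(7p+1)m+1,\dots,(7p+2)m\}$ and
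\begin{gather*}
S_{p,k}=\sum_{i\in\cW_p}(g_i-g_{i+3m})\sum_{j=i}^{i+m'}(\psi_j-\psi_{j+3m}),\\
T_{p,k}=\sum_{i\in\cW_p}(f_i+f_{i+3m}),\qquad w_{p,k}=\Big(1+\sum_{i\in\cW_p}f_{i+5m}\Big)^{-1}.
\end{gather*}
We call $(p,k)$ a cell. With sums over all cells, and ratios set to zero if the denominator vanishes, we define
\begin{align}\label{est}
\hat\be_n(q)=\frac{\sum w_{p,k}S_{p,k}}{\sum w_{p,k}T_{p,k}},\qquad
\hat V_n(q)=\frac{\sum w_{p,k}^2(S_{p,k}-\hat\be_n(q)T_{p,k})^2}{(\sum w_{p,k}T_{p,k})^2}.
\end{align}

\begin{remark}
Here is the heuristic behind \eqref{defI}. If a cell contains about $\la$ jumps, then $S_{p,k}$ involves about $\la$ true pairs and $\la^2$ false ones. The differences centre the false pairs. The signal is therefore of order $\la$ and the variance of order $\la+\la^2$, so the cell contributes information $\la\wedge1$. The weights $w_{p,k}$ account for this without knowledge of $\nu$. Summing $\la\wedge1$ over all cells gives the order $\cI_n(u_n^{-\al})$.
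\end{remark}

\subsection{The central limit theorem}

We distinguish three cases:
\begin{itemize}
\item[(a)] (G) holds, $\delta_n=1/(4K)$, $u_n\to0$ and $u_n^{2+\al}\ge\De_n\log^3n$ for large $n$.
\item[(b)] (G) and (P) hold, $\delta_n=1/(4K)$ and $u_n=\De_n^{1/2}\log n$.
\item[(c)] Neither is assumed, and $\delta_n=u_n=\De_n^{1/8}$.
\end{itemize}

\begin{theorem}\label{thm1}
Assume Condition \ref{cond} and fix $0<q\le1$. If $q<1$, assume also that $L$ has a density bounded by $K$ and that $\tau_n\ge u_n^\al$.
\begin{itemize}
\item[(i)] In each of the cases (a), (b) and (c),
\[
\hat\be_n(q)-\be(q)=O_\P\big(\cI_n(u_n^{-\al})^{-1/2}\big)=o_\P(1).
\]
\item[(ii)] In the cases (a) and (b) we have $\hat V_n(q)=O_\P(\cI_n(u_n^{-\al})^{-1})$ and
\[
\frac{\hat\be_n(q)-\be(q)}{\hat V_n(q)^{1/2}}\stackrel{\mathcal L}{\longrightarrow}\mathcal N(0,1).
\]
\end{itemize}
\end{theorem}

\begin{remark}
For $\be$ itself the theorem holds for every sequence $\tau_n\in[0,1/8]$. The choice $u_n=n^{-1/4}$ is admissible in (a) for all $\al$, so confidence intervals require no estimate of the activity or of the volatilities. The wide spacing of the $r_k$ serves to make different cells independent in the proof. We have not optimised constants or studied finite samples.
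\end{remark}

\subsection{The optimal rate}

The likelihood of the data is a sum over all possible matchings, and we avoid it. The data do not change if two jumps of $Z$ exchange their responses. The next lemma uses such an invariance to turn a first order perturbation of a Poisson intensity into a second order one, which is much harder to detect when the points are dense. We write $\omega+x$ for a point configuration $\omega$ with an added atom $x$.

\begin{lemma}\label{lem}
Let $\bar\mu$ be a $\sigma$-finite measure and $\Phi$ a measurable function of point configurations with values in $[0,1]$. Let $\Gamma_1,\Gamma_2$ be finite measures on pairs of points, of equal mass, such that
\begin{align}\label{swap}
\int\Phi(\omega+x+x')\,(\Gamma_1-\Gamma_2)(dx,dx')=0\qquad\text{for all }\omega.
\end{align}
Let $\bar\Gamma_i$ be the sum of the two marginals of $\Gamma_i$, let $\dot\mu_0$ be a finite signed measure, and put $\dot\mu=\dot\mu_0+\bar\Gamma_1-\bar\Gamma_2$. Suppose that $\dot\mu_0$ and $\Gamma_1-\Gamma_2$ have densities $\varphi_1\in L^2(\bar\mu)$ and $\varphi_2\in L^2(\bar\mu^{\otimes2})$. If $\E_\theta$ refers to a Poisson process with intensity $\bar\mu+\theta\dot\mu$ and if $|\theta\dot\mu|\le\bar\mu/2$, then
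\[
|\E_\theta[\Phi]-\E_0[\Phi]|\le2|\theta|\,(\|\varphi_1\|+\|\varphi_2\|).
\]
\end{lemma}

The lower bound holds locally around every model of the following kind.

\begin{condition}\label{condLB}
Apart from $\tau_n\in[0,1/8]$ the model does not depend on $n$, and:
\begin{itemize}
\item[(i)] $a,a',\sigma\ne0$ and $\sigma'$ are constants, and $W,W',\mu,X$ are independent.
\item[(ii)] $\nu(dz)=(c_+\one_{\{z>0\}}+c_-\one_{\{z<0\}})|z|^{-1-\al}dz$ with $0<\al<2$ and $c_++c_->0$.
\item[(iii)] $B$ is bounded, and $Q(db,dl)\ge c_0\one_{\cB}(b)\,db\,G(dl)$ for some $c_0>0$. Here $\cB$ is a non-degenerate compact interval not containing zero, and $G$ is the symmetric triangular law on a non-degenerate subinterval of $[0,q]$.
\end{itemize}
If $\al=1$, we require $c_+=c_-$ and replace $\cB$ by the union of such an interval and its mirror image.
\end{condition}

Part (iii) holds whenever $Q$ has a density bounded from below on $\cB\times[l_1,l_2]$ for some $l_1<l_2\le q$.

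\begin{theorem}\label{thm2}
Assume Condition \ref{condLB}, and let the data be $(\De_j^nY)_{j\le n}$ together with the whole path of $Z$ on $[0,1]$. There are a constant $C$ and a signed measure $\dot Q$ on $\cB\times[0,q]$, with vanishing lag marginal and $\int b\,d\dot Q\ne0$, with the following property. For $0<h\le1$ put $Q_n=Q+h\,\cI_n(N_n)^{-1/2}\dot Q$. Then $Q_n$ is a probability measure for large $n$, and the total variation distance between the laws of the data under $Q$ and $Q_n$ is at most $Ch+o(1)$ in both of these situations:
\begin{itemize}
\item[(i)] $N_n=n^{\al/2}$, and $W,W',\mu,X$ are independent in both models.
\item[(ii)] $N_n=n^{\al/(2+\al)}$, and in the second model the Brownian motion $W$ is suitably coupled with $\mu$.
\end{itemize}
\end{theorem}

We call $R_n$ the \emph{optimal rate} in a class of models if two statements hold. First, for some estimator $\hat\be_n$ the errors $R_n(\hat\be_n-\be)$ are tight along every sequence of models in the class. Second, for some $c>0$,
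\begin{align}\label{LB}
\liminf_{n\to\infty}\ \inf_{\tilde\be_n}\ \sup\ \P\big(R_n|\tilde\be_n-\be|\ge c\big)\ge1/4,
\end{align}
where the infimum is over all estimators and the supremum is over the class.

\begin{theorem}\label{thm3}
Let $0<\al<2$, $K\ge\max(2,(1-2^{-\al})^{-1})$ and $\tau_n\in[0,1/8]$.
\begin{itemize}
\item[(i)] If $\tau_n\ge n^{-\gamma}$ for large $n$ and some $\gamma<\al/8$, the optimal rate in the class given by Condition \ref{cond} is $(\log n/\tau_n)^{1/2}$. In particular, it is $\sqrt{\log n}$ for a fixed positive delay bound.
\item[(ii)] Let $N_n=n^{\al/(2+\al)}$ for the class given by Condition \ref{cond} and (G). For $\al<1$ let $N_n=n^{\al/2}$ for the class given by Condition \ref{cond}, (G) and (P). In both classes
\[
R_n=\Big(\frac{\log(1+\tau_nN_n)}{\tau_n}\Big)^{1/2}
\]
is the optimal rate if $\tau_nN_n\ge\log^4n$. For arbitrary $\tau_n$ the lower bound \eqref{LB} still holds, and the rate $R_n/\log n$ is attained.
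\end{itemize}
The optimal rates are the same for $\be(q)$, $0<q<1$, if the classes are restricted to lags with a density bounded by $K$.
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(i)] A simple remedy for delays is to sample $Y$ on a regular grid with mesh of order $\tau_n$. By Theorem \ref{thm2}(i), applied to that grid, the rate is then at most $\tau_n^{-\al/4}$ as $\tau_n\to0$. This is polynomially slower than $(\log n/\tau_n)^{1/2}$. It pays to sample much faster than $Y$ reacts.
\item[(ii)] If $X=0$, $B>0$ and $\nu$ is stable, then $Y$ has L\'evy measure $\E[B^\al]\,\nu$. The two marginal laws then determine $\be$ if the slope is deterministic or if $\al=1$. This explains the special role of $\al=1$ in Condition \ref{condLB}.
\item[(iii)] For $\tau_n\ge n^{-\gamma}$ with $\gamma<\al/(2+\al)$, both values of $N_n$ give the rate $(\log n/\tau_n)^{1/2}$, and the lower bound already holds with independent Brownian parts. For shorter delays, the lower bound with $N_n=n^{\al/(2+\al)}$ uses the dependence between $W$ and $\mu$. If such dependence is excluded but (P) fails, we do not determine the rate for these shorter delays. The logarithmic factor for $\tau_nN_n<\log^4n$ is left open as well.
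\end{itemize}
\end{remark}

\section{Proofs}\label{sec:proof}

Throughout, $n$ is large and often dropped from the notation. We use the following facts on a Poisson process with intensity $\bar\mu$.

\begin{itemize}
\item[(F1)] If $R$ is a compensated Poisson integral with jumps bounded by $v$ and variance at most $s^2\le v^2$, then $\P(|R|>2v)\le2e(s/v)^4$. Indeed, $\E[e^{\pm tR}]\le\exp(s^2e^{tv}/v^2)$ for $t\ge0$, and we take $e^{tv}=v^2/s^2$.
\item[(F2)] Let $\chi$ and $\kappa$ be bounded and supported by $A$ and $A^2$, where $\bar\mu(A)<\infty$. The Wiener--It\^o integrals $I_1(\chi)$ and $I_2(\kappa)$ are centred and orthogonal, with variances $\|\chi\|^2$ and $2\|\kappa^{\rm sym}\|^2\le2\|\kappa\|^2$. If $\kappa$ integrates to zero in each variable, then $I_2(\kappa)$ is the sum of $\kappa(x,x')$ over ordered pairs of distinct atoms. By the diagram formula, each fourth moment is a sum of boundedly many integrals of a product of four kernels over $A^d$, $1\le d\le4$. See Chapter 12 of \cite{lp}.
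\item[(F3)] Let $\Phi$ be bounded, $\nabla_x\Phi(\omega)=\Phi(\omega+x)-\Phi(\omega)$ and $\nabla^2_{x,x'}=\nabla_x\nabla_{x'}$. The Fock space representation gives
\[
\|\E[\nabla\Phi]\|^2_{L^2(\bar\mu)}+\tfrac12\|\E[\nabla^2\Phi]\|^2_{L^2(\bar\mu^{\otimes2})}\le\Var(\Phi).
\]
For intensities $\bar\mu+\theta\dot\mu\ge0$ with a finite signed measure $\dot\mu$ we have $\frac d{d\theta}\E_\theta[\Phi]=\int\E_\theta[\nabla_x\Phi]\,\dot\mu(dx)$. See Chapters 18 and 19 of \cite{lp}.
\end{itemize}

\subsection{Proof of Theorem \ref{thm1}}

The constants $c,C>0$ depend on $\al$, $K$ and $q$ only. Let $\nu_Y$ be the L\'evy measure of $\bar J+X$. Condition \ref{cond} gives
\begin{align}\label{tail}
\int\big((y/r)^2\wedge1\big)(\nu+\nu_Y)(dy)\le Cr^{-\al},\qquad0<r\le1.
\end{align}
Put $v=\delta u/16$. Let $\rho=\De^{1/2}\log n$ in the cases (a) and (c), and $\rho=\De^{1/2}u^{1-\al/2}$ in case (b). Inserting the tuning parameters shows in each case that
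\begin{align}\label{small}
\rho/v\to0,\qquad\De v^{-2\al}\to0,\qquad\rho\,\delta^{-\al}u^{-1-\al/2}\to0,\qquad\De v^{-\al/2}+\De^{1/2}v^{1-\al/2}\le C\rho.
\end{align}

Let $\la_k=m\De r_k^{-\al}$ and $\cJ=p_n\sum_k(\la_k\wedge1)$. The $\la_k$ decrease geometrically and the last one is bounded, so $\cJ\asymp(m\De)^{-1}\log(1+m\De u^{-\al})$. If $\tau\ge\De$, then $\tau\le m\De\le2\tau$. Otherwise $m=1$, and both $\cJ$ and $\cI_n(u^{-\al})$ are of order $u^{-\al}$. Since $\log(1+N)\le\cI_n(N)\le N$, we get
\begin{align}\label{J}
\cJ\asymp\cI_n(u^{-\al}),\qquad\cJ\to\infty,\qquad\cJ\le Cu^{-\al}.
\end{align}
When a cell $(p,k)$ is fixed we write $r=r_k$, $\la=\la_k$ and $\cW=\cW_p$.

\medskip
\textit{Step 1: Idealised statistics.} Regard each jump of $X$ as a further atom with $z=l=0$. Let $y$ be the jump which an atom $x$ causes in $Y$, and put $i(x)=\lceil s/\De\rceil$ and $j(x)=\lceil(s+\tau l)/\De\rceil$. Then $0\le j(x)-i(x)\le m$.

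Each atom also receives a mark $\varepsilon$. In the cases (a) and (c) we set $\varepsilon=0$. In case (b), for $1\le j\le n$, the earliest atom with $j(x)=j$ and $|y|>v$ receives $\sigma\De_j^nW$, clipped at $\pm v$. All other atoms receive independent copies of this variable. By (P) the marks are i.i.d.\ given the atoms. So in all cases the marked atoms form a Poisson process, whose intensity we denote by $\bar\mu$, and the marks are symmetric with $|\varepsilon|\le v$. Define
\[
g_i^\circ=\sum_{i(x)=i}g(z/r),\qquad f_i^\circ=\sum_{i(x)=i}f(z/r),\qquad\psi_j^\circ=\sum_{j(x)=j}\psi\big((y+\varepsilon)/r\big),
\]
and build $S^\circ,T^\circ,w^\circ$ from these as $S,T,w$ were built. Note that
\begin{align}\label{supp}
\psi\big((y+\varepsilon)/r\big)=0\ \text{ unless }\ \delta r/4\le|y|\le19Kr,\qquad\big|\psi\big((y+\varepsilon)/r\big)\big|\le C\big((|y|/r)\wedge1\big).
\end{align}
The pair $(S^\circ,T^\circ)$ depends only on atoms with $s/(m\De)\in(7p,7p+6]$, and $w^\circ$ only on atoms with $s/(m\De)\in(7p+6,7p+7]$. Hence the family of all weights $w^\circ$ is independent of the family of all pairs $(S^\circ,T^\circ)$.

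We can write $S^\circ=\sum_{x,x'}\kappa(x,x')$, where
\begin{gather*}
\kappa(x,x')=g(z/r)\,\psi\big((y'+\varepsilon')/r\big)\,e(i(x),j(x')),\\
e(i,j)=\sum_{i'\in\cW}\sum_{j'=i'}^{i'+m'}\big(\one_{\{i=i'\}}-\one_{\{i=i'+3m\}}\big)\big(\one_{\{j=j'\}}-\one_{\{j=j'+3m\}}\big).
\end{gather*}
The array $e$ has $4m(m'+1)$ non-zero entries, all equal to $\pm1$, and its row and column sums vanish. As $\bar\mu$ is invariant under time shifts, $\kappa$ integrates to zero in each variable. So the sum over $x\ne x'$ equals $I_2(\kappa)$.

Put $\cW'=\cW\cup(\cW+3m)$. On the diagonal, $e(i(x),j(x))$ is the indicator of $\{i(x)\in\cW',\ j(x)-i(x)\le m'\}$. With $U$ uniform on $(0,1)$ and independent of $(B,L)$, let $\be_n=\E[B\one_{\{U+\tau L/\De\le m'+1\}}]$. Then
\begin{align}\label{chaos}
S^\circ-\be_nT^\circ=I_2(\kappa)+I_1(\chi)+\int\chi\,d\bar\mu,
\end{align}
where
\[
\chi(x)=\one_{\{i(x)\in\cW'\}}\,g(z/r)\Big(\psi\big((y+\varepsilon)/r\big)\one_{\{j(x)-i(x)\le m'\}}-\be_nz/r\Big).
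\]
If $\psi((y+\varepsilon)/r)$ were replaced by $bz/r$, the integral of $\chi$ would vanish by the definition of $\be_n$. In the cases (a) and (b), assumption (G) yields $\psi((y+\varepsilon)/r)=(bz+\varepsilon\one_{\{b\ne0\}})/r$ whenever $g(z/r)\neq0$. In case (c) we use $|\psi(t)-t|\le\delta$ for $|t|\le9K$. Therefore
\begin{align}\label{bias}
\int\chi\,d\bar\mu=0\ \text{ in (a) and (b)},\qquad\Big|\int\chi\,d\bar\mu\Big|\le C\delta\la\ \text{ in (c)}.
\end{align}

For $q=1$ we have $\be_n=\be$. For $q<1$ the indicators in $\be_n$ and $\be(q)$ agree unless $|L-q|\le2\De/\tau$. So $|\be_n-\be(q)|\le C\De/\tau\le C\De u^{-\al}=o(\cJ^{-1/2})$ by \eqref{small} and \eqref{J}. It suffices to prove the theorem with $\be_n$ in place of $\be(q)$.

\medskip
\textit{Step 2: Moments.} By \eqref{tail} and \eqref{supp},
\begin{align}\label{norms}
\|\kappa\|^2\le C\la^2,\quad\|\chi\|^2\le C\la,\quad\E|S^\circ|\le C\la,\quad\E[T^\circ]\asymp\la,\quad\E[(T^\circ)^2]\le C(\la+\la^2).
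\end{align}
Let $M'$ count the atoms with $i(x)\in\cW+5m$ and $r<|z|\le2r$. It is Poisson with mean at least $\la/K$, and $w^\circ\le1/(1+M')$. A Poisson variable $M'$ satisfies $\E[((M'+1)\cdots(M'+d))^{-1}]\le\E[M']^{-d}$. Using this and Jensen's inequality we find
\begin{align}\label{weights}
c(1+\la)^{-d}\le\E[(w^\circ)^d]\le\E[(1+M')^{-d}]\le C(1+\la)^{-d},\qquad1\le d\le4.
\end{align}
The products $w^\circ T^\circ$ of different cells are independent. Their means are of order $\la\wedge1$ and their second moments are at most $C(\la\wedge1)$. Hence
\begin{align}\label{den}
\P\Big(\sum w^\circ T^\circ\ge c\cJ\Big)\to1,\qquad\sum(w^\circ T^\circ)^2=O_\P(\cJ).
\end{align}

Put $\zeta_{p,k}=w^\circ(I_2(\kappa)+I_1(\chi))$. Because of the factor $g$, the kernels $\kappa$ of different cells have disjoint supports, and so do the kernels $\chi$. Conditioning on the weights and applying (F2) to the weighted sums of kernels gives
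\begin{align}\label{var}
\E\Big[\Big(\sum\zeta_{p,k}\Big)^2\Big]\le\sum\E[(w^\circ)^2]\,(2\|\kappa\|^2+\|\chi\|^2)\le C\cJ.
\end{align}

Now consider the cases (a) and (b). By (G) and \eqref{supp}, a cell involves only atoms of $\mu$ with $|z|/r_k\in[1/(16K^2),19K^2]$ and jumps of $X$ with $|y|/r_k$ in the same interval. These ranges of sizes are disjoint for different $k$. So the $\zeta_{p,k}$ are independent and centred. The atoms involved lie in a set of measure at most $C\la$, and (F2) and \eqref{weights} give
\[
\E[\zeta_{p,k}^4]\le C(\la+\la^4)(1+\la)^{-4}\le C(\la\wedge1).
\]

For a lower bound on the variance, consider pairs of atoms with $r<|z|\le2r$, $4r<|z'|\le8r$, $b'\ne0$ and $e(i(x),j(x'))\ne0$. They satisfy $|\kappa(x,x')|\ge1/K$ and $\kappa(x',x)=0$. Since $\P(B\ne0)\ge K^{-3}$ and $m'+1\ge qm$, they form a set of measure at least $c\la^2$. Thus $\|\kappa^{\rm sym}\|^2\ge c\la^2$ and $\E[\zeta_{p,k}^2]\ge c(\la\wedge1)^2$.

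If $q<1$, then $\la_0\ge1$ by assumption, and so $\sum_k(\la_k\wedge1)^2\asymp\sum_k(\la_k\wedge1)$. If $q=1$, we also have $\|\chi\|^2\ge c\Var(B)\la$, and so $\E[\zeta_{p,k}^2]\ge c(\la\wedge1)$. Either way $s_n^2=\sum\E[\zeta_{p,k}^2]\asymp\cJ$, while $\sum\E[\zeta_{p,k}^4]\le C\cJ=o(s_n^4)$. Lyapunov's theorem and Chebyshev's inequality yield
\begin{align}\label{clt}
s_n^{-1}\sum\zeta_{p,k}\stackrel{\mathcal L}{\longrightarrow}\mathcal N(0,1),\qquad s_n^{-2}\sum\zeta_{p,k}^2\stackrel{\P}{\longrightarrow}1.
\end{align}

\medskip
\textit{Step 3: The discretisation error.} We show in all three cases that
\begin{align}\label{disc}
\sum\big(|wS-w^\circ S^\circ|+|wT-w^\circ T^\circ|\big)=o_\P(\cJ^{1/2}).
\end{align}
Call a jump large if its absolute value exceeds $v$. Let $R_j$ and $R'_j$ be the compensated sums of the remaining jumps of $Y$ and $Z$ over the $j$th interval. Their variances are at most $C\De v^{2-\al}\le C\rho^2$. By \eqref{tail} and the Cauchy--Schwarz inequality, the drift and the compensator of the large jumps contribute at most $C\De v^{-\al/2}\le C\rho$ to an increment.

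Let $\Omega_n$ be the event that the following holds in every sampling interval:
\begin{itemize}
\item $Y$ and $Z$ have at most one large jump each;
\item $|R_j|\le2v$ and $|R'_j|\le2v$;
\item the increments of the Brownian integrals are bounded by $\rho$ in the cases (a) and (c), and by $v$ in case (b).
\end{itemize}
By the Poisson law of the large jumps and by (F1), the first two requirements fail with probability at most $Cn(\De v^{-\al})^2\to0$. By the exponential inequality for continuous martingales, the third fails with probability at most $4n\exp(-c\log^2n)$. Hence $\P(\Omega_n)\to1$.

On $\Omega_n$, an increment is within $4v\le\delta r/4$ of its large jump, or of zero if there is none. Let $n_j$ be the number of jumps of $Y$ with $|y|\ge\delta r/4$ in the $j$th interval. If $n_j=0$, then $\psi_j=\psi_j^\circ=0$. Otherwise there is exactly one large jump $y$, and $|\De_j^nY-y-\varepsilon|\le|R_j|+C\rho$. As $\psi$ has Lipschitz constant two,
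\[
|\psi_j-\psi_j^\circ|\le Cn_j(|R_j|+\rho)/r\qquad\text{on }\Omega_n.
\]
The same bound holds for $|g_i-g_i^\circ|+|f_i-f_i^\circ|$, with $R'_i$ and the jumps of $Z$.

Let $A$ be the sum of these upper bounds over all indices which enter $S$ and $T$, and $A'$ the sum over those which enter $w$. The pairs $(n_j,R_j)$ are independent for different $j$. Moreover, $n_j$ is Poisson with mean at most $C\De(\delta r)^{-\al}$ and independent of $R_j$. The same is true for $Z$. With $\omega_k=\delta^{-\al}\rho/r_k$ we obtain
\[
\E[A+A']\le C\omega_k\la,\qquad\E[A^2+A'^2]\le C\omega_k^2\la(1+\la).
\]

Let $M$ be the largest absolute partial sum of the two sequences $g_i^\circ-g^\circ_{i+3m}$ and $\psi_j^\circ-\psi^\circ_{j+3m}$ which enter $S^\circ$. Each sequence consists of independent centred variables, so Doob's inequality, \eqref{tail} and \eqref{supp} give $\E[M^2]\le C\la$. The statistic $S$ is bilinear, and for a fixed value of one index the other runs through an interval. Hence on $\Omega_n$
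\[
|S-S^\circ|+|T-T^\circ|\le4AM+A^2+A.
\]
Since $\omega_k(1+\la)^{1/2}\le C\omega_kr_k^{-\al/2}\to0$ uniformly in $k$, the right hand side has expectation at most $C\omega_k\la(1+\la)^{1/2}$.

On $\Omega_n$, each atom counted by $M'$ produces its own term $f_i\ge3/4$. Therefore $w\le2/(1+M')$ and $|w-w^\circ|\le ww^\circ A'\le2A'(1+M')^{-2}$. By \eqref{weights} and the Cauchy--Schwarz inequality, these two bounds have expectations at most $C/(1+\la)$ and $C\omega_k/(1+\la)$. They are independent of $(A,M,S^\circ,T^\circ)$, because they involve atoms at different times. Together with \eqref{norms} this gives
\[
\E\big[\one_{\Omega_n}\big(|wS-w^\circ S^\circ|+|wT-w^\circ T^\circ|\big)\big]\le C\omega_k\la^{1/2}(\la\wedge1)^{1/2}.
\]
We sum over the cells and use $p_n(\la_k\wedge1)\le\cJ$ and $p_n\la_k\le r_k^{-\al}$. The result is at most
\[
C\cJ^{1/2}\sum_k\omega_kr_k^{-\al/2}\le C\cJ^{1/2}\rho\,\delta^{-\al}u^{-1-\al/2}=o(\cJ^{1/2})
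\]
by \eqref{small}. This proves \eqref{disc}.

\medskip
\textit{Step 4: Conclusion.} In case (c), \eqref{bias} and \eqref{weights} give $\E[\sum w^\circ|\int\chi\,d\bar\mu|]\le C\delta\cJ$. This is $o(\cJ^{1/2})$, because $\delta\cJ^{1/2}\le Cu^{1-\al/2}$. So in all cases \eqref{chaos} and \eqref{disc} imply
\[
\sum w(S-\be_nT)=\sum\zeta_{p,k}+o_\P(\cJ^{1/2}).
\]
By \eqref{den} and \eqref{disc}, $\sum wT\ge c\cJ$ with probability tending to one. Part (i) now follows from \eqref{var} and \eqref{J}.

In the cases (a) and (b), the Euclidean distance between the vectors $(w(S-\hat\be_n(q)T))_{p,k}$ and $(\zeta_{p,k})_{p,k}$ is at most
\[
\sum|wS-w^\circ S^\circ|+|\hat\be_n(q)|\sum|wT-w^\circ T^\circ|+|\hat\be_n(q)-\be_n|\Big(\sum(w^\circ T^\circ)^2\Big)^{1/2}=o_\P(\cJ^{1/2}).
\]
By \eqref{clt} the numerator of $\hat V_n(q)$ is therefore $s_n^2(1+o_\P(1))$, and the studentised error equals $s_n^{-1}\sum\zeta_{p,k}+o_\P(1)$. This proves (ii).\qed

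\subsection{Proof of Lemma \ref{lem}}

We have
\[
\nabla_x\Phi(\omega)+\nabla_{x'}\Phi(\omega)+\nabla^2_{x,x'}\Phi(\omega)=\Phi(\omega+x+x')-\Phi(\omega).
\]
By \eqref{swap} and the equality of masses, the right hand side integrates to zero against $\Gamma_1-\Gamma_2$. For $t$ between $0$ and $\theta$, (F3) therefore gives
\[
\frac d{dt}\E_t[\Phi]=\int\E_t[\nabla\Phi]\,\varphi_1\,d\bar\mu-\int\E_t[\nabla^2\Phi]\,\varphi_2\,d\bar\mu^{\otimes2}.
\]
Now $\bar\mu\le2(\bar\mu+t\dot\mu)$ and $\Var_t(\Phi)\le1/4$. By (F3) again, the norms of $\E_t[\nabla\Phi]$ in $L^2(\bar\mu)$ and of $\E_t[\nabla^2\Phi]$ in $L^2(\bar\mu^{\otimes2})$ are at most $\sqrt2$. The claim follows from the Cauchy--Schwarz inequality and integration over $t$.\qed

\subsection{Proof of Theorem \ref{thm2}}

Constants may now depend on the model, but not on $n$, $\tau$ or $h$. Let $\bar\mu=ds\,\nu(dz)\,Q(db,dl)$. Replacing $Y$ by $-Y$ if necessary, we can assume that $\cB$ has an interior point $b_0>0$.

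\medskip
\textit{Step 1: The perturbation.} Write $G$ as the law of $l_0+\vartheta(U+U')$ with independent $U,U'$ uniform on $[0,1]$. Choose $0<\epsilon\le1/2$ such that $b_0e'/e\in\cB$ for all $e,e'\in[1-\epsilon,1+\epsilon]$. Let $\xi_+$ and $\xi'_+/b_0$ be uniform on $[1,1+\epsilon]$, and let $\xi_-$ and $\xi'_-/b_0$ be uniform on $[1-\epsilon,1]$. If $\al=1$, take $\xi_-$ uniform on $[-1-\epsilon,-1]$ instead. All these variables are independent.

For $t\in\R$, $r\ne0$ and signs $i,j\in\{+,-\}$ let $\pi^{ij}_{t,r}$ be the law of the atom
\[
(s,z,b,l)=\big(t-\tau\vartheta U,\ r\xi_i,\ \xi'_j/\xi_i,\ l_0+\vartheta(U+U')\big).
\]
This atom causes the jumps
\begin{align}\label{two}
(t-\tau\vartheta U,\ r\xi_i)\ \text{ in }Z\qquad\text{and}\qquad(t+\tau l_0+\tau\vartheta U',\ r\xi'_j)\ \text{ in }Y.
\end{align}
They are independent. The law of the first depends only on $i$, and that of the second only on $j$. For a Borel set $A$ of sizes define
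\[
\dot\mu_A=\int_{\R\times A}\big(\pi_{t,r}^{++}+\pi_{t,r}^{--}-\pi_{t,r}^{+-}-\pi_{t,r}^{-+}\big)\,dt\,\nu(dr).
\]
By \eqref{two}, adding a multiple of $\dot\mu_A$ to $\bar\mu$ changes neither the jump intensity of $Z$ nor that of $Y$.

The image of $\nu$ under $r\mapsto r\xi_i$ is $|\xi_i|^\al\nu$. Hence
\begin{align}\label{mix}
\int_{\R\times A}\pi^{ij}_{t,r}\,dt\,\nu(dr)=ds\,\nu(dz)\,F^{ij}_{A,z}(db)\,G(dl),
\end{align}
where $F^{ij}_{A,z}(\cdot)=\E[|\xi_i|^\al\one_A(z/\xi_i)\one_{\{\xi'_j/\xi_i\in\,\cdot\,\}}]$. These measures live on $\cB$ and have uniformly bounded densities, so \eqref{mix} is at most $C\bar\mu$. Moreover, $F^{i+}_{A,z}$ and $F^{i-}_{A,z}$ have the same mass and live on the same component of $\cB$.

For $A=\R\setminus\{0\}$ the measures do not depend on $z$. Then $\dot\mu_A=ds\,\nu(dz)\,\dot Q$ with
\[
\dot Q=(F^{++}+F^{--}-F^{+-}-F^{-+})\otimes G.
\]
The lag marginal of $\dot Q$ vanishes, $|\dot Q|\le CQ$, and
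\[
\int b\,d\dot Q=\big(\E[\xi'_+]-\E[\xi'_-]\big)\big(\E[|\xi_+|^\al/\xi_+]-\E[|\xi_-|^\al/\xi_-]\big)\ne0.
\]

Put $\theta=h\,\cI_n(N_n)^{-1/2}$, which tends to zero. Set
\[
r_*=N_n^{-1/\al},\qquad H=\max(1,\tau N_n),\qquad r_0=r_*H^{-1/(2-\al)},\qquad r_1=r_*H^{1/\al}.
\]
We have $\cI_n(N_n)\asymp N_n/H+\tau^{-1}\log H$, where the last term is read as zero if $H=1$. Consequently
\begin{align}\label{choice}
r_1^{-\al}+\tau^{-1}\log(r_1/r_0)\le C\cI_n(N_n),\qquad\theta^2r_0^{2-\al}\le Ch^2r_*^2,\qquad\theta^2r_0^2\le Cr_*^{2+\al}.
\end{align}
Let $P_0$, $P'$ and $P_1$ be the laws of the data under the intensities $\bar\mu$, $\bar\mu+\theta\dot\mu_{\{|r|>r_0\}}$ and $\bar\mu+\theta\dot\mu_{\R\setminus\{0\}}$, always with independent $W,W',\mu,X$. The last intensity belongs to $Q_n$.

\medskip
\textit{Step 2: Jumps above $r_0$.} We prove that $P_0$ and $P'$ have total variation distance at most $Ch$. Fix an event of the data and let $\Phi$ be its conditional probability given $\mu$. The compensators of $J$ and $\bar J$ are the same in both models. So $\Phi$ is one and the same function of the two unmatched configurations $\{(s,z)\}$ and $\{(s+\tau l,bz)\}$, restricted to times in $[0,1]$. By \eqref{two} we may restrict the integral in $\dot\mu_{\{|r|>r_0\}}$ to $t\in[-1,2]$, which makes it finite.

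We apply Lemma \ref{lem}. Let $\dot\mu_0$ be the part with $|r|>r_1$. Its density is bounded and its total variation is at most $Cr_1^{-\al}$, so $\|\varphi_1\|^2\le Cr_1^{-\al}$. If $H=1$, nothing is left. Otherwise $\tau>0$, and the remaining part is $\bar\Gamma_1-\bar\Gamma_2$ for
\[
\Gamma_1=\int\pi^{++}_{t,r}\otimes\pi^{--}_{t,r}\,dt\,\nu(dr),\qquad\Gamma_2=\int\pi^{+-}_{t,r}\otimes\pi^{-+}_{t,r}\,dt\,\nu(dr).
\]
Here and below we integrate over $t\in[-1,2]$ and $r_0<|r|\le r_1$. Under both product measures the two atoms cause four independent jumps, one of each of the four types in \eqref{two}. Only the matching differs. Hence \eqref{swap} holds.

Let $\phi^{ij}_{t,r}$ be the density of $\pi^{ij}_{t,r}$ with respect to $\bar\mu$, and let $G'$ be the density of $G$. The Lebesgue density of $\pi^{ij}_{t,r}$ is at most $C/(\tau|r|)$. On its support, $\bar\mu$ dominates $c|r|^{-1-\al}G'(l)$ times Lebesgue measure. Since $l$ has law $G$ under $\pi^{ij}_{t,r}$,
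\[
\|\phi^{ij}_{t,r}\|^2=\int\phi^{ij}_{t,r}\,d\pi^{ij}_{t,r}\le\frac{C|r|^\al}\tau\int\frac{G(dl)}{G'(l)}\le\frac{C|r|^\al}\tau.
\]
By \eqref{mix}, $\int\phi^{ij}_{t,r}(x)\,dt\,\nu(dr)\le C$ for almost all $x$. The Cauchy--Schwarz inequality now bounds the squared density of $\Gamma_1$:
\[
\Big(\int\phi^{++}_{t,r}(x)\,\phi^{--}_{t,r}(x')\,dt\,\nu(dr)\Big)^2\le C\int\phi^{++}_{t,r}(x)\,\phi^{--}_{t,r}(x')^2\,dt\,\nu(dr).
\]
We integrate over $x$ and $x'$ and treat $\Gamma_2$ in the same way. This gives
\[
\|\varphi_2\|^2\le\frac C\tau\int_{r_0<|r|\le r_1}|r|^\al\,\nu(dr)\le\frac C\tau\log\frac{r_1}{r_0}.
\]
Lemma \ref{lem} and \eqref{choice} yield the bound $C\theta\,\cI_n(N_n)^{1/2}=Ch$.

\medskip
\textit{Step 3: Jumps below $r_0$, and proof of (i).} Split off the part $c_0\,ds\,\nu(dz)\one_\cB(b)\,db\,G(dl)$ from $\bar\mu$ and add the perturbations to it. By \eqref{mix}, in the models $P'$ and $P_1$ it becomes $ds\,\nu(dz)\,G(dl)$ times a slope density $c_0+O(\theta)$ on $\cB$. For each $z$, the two slope densities have equal mass on each component of $\cB$, and they coincide if $|z|>2r_0$. Both exceed $c_0/2$, so the quantile coupling on each component moves a slope by at most $C\theta$.

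We can thus realise both models with the same $W,W',X$ and the same points $(s,z,l)$, such that the slopes differ by at most $C\theta\one_{\{|z|\le2r_0\}}$. Let $D_j$ be the $j$th increment of $\bar J$ in the model $P_1$ minus that in the model $P'$. As $r_0\to0$, all affected jumps are compensated in both models. So the $D_j$ are i.i.d.\ compensated Poisson integrals, independent of $W$. By \eqref{choice},
\begin{align}\label{D}
\E[D_j^2]\le C\theta^2\De r_0^{2-\al}\le Ch^2\De r_*^2,
\end{align}
and their jumps are bounded by $C\theta r_0\le Cr_*^{1+\al/2}$.

Given everything except $W$, the two vectors of increments of $Y$ are Gaussian with covariance matrix $\sigma^2\De$ times the identity, and their means differ by $(D_j)$. The path of $Z$ is the same in both models. So the total variation distance between $P'$ and $P_1$ is at most
\[
\Big(\frac1{\sigma^2\De}\sum_{j=1}^n\E[D_j^2]\Big)^{1/2}\le Ch\,r_*\De^{-1/2}.
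\]
For $N_n=n^{\al/2}$ we have $r_*=\De^{1/2}$. Together with Step 2 this proves (i).

\medskip
\textit{Step 4: Proof of (ii).} Now $r_*^{2+\al}=\De$, and $nr_*^4\to0$ because $\al<2$. By Step 3, the variables $d_j=D_j/(\sigma\De^{1/2})$ have variance at most $Cr_*^2$ and jumps bounded by a constant $C_0$. Put $\bar d_j=d_j\one_{\{|d_j|\le2C_0\}}$. By (F1), all $d_j$ equal $\bar d_j$ with probability at least $1-Cnr_*^4$. Also $|\E[\bar d_j]|\le\E[d_j^2]/(2C_0)\le Cr_*^2$.

The $\chi^2$ divergence of the law of $\De^{-1/2}\De_j^nW-\bar d_j$ from the standard normal law is
\[
\E[\exp(\bar d_1\bar d_2)]-1\le\E[\bar d_1]^2+C\,\E[\bar d_1^2]^2\le Cr_*^4.
\]
For the $n$-fold products it is at most $(1+Cr_*^4)^n-1\to0$. So the law of the vector $(\De_j^nW-D_j/\sigma)_{j\le n}$ is within total variation distance $o(1)$ of that of $n$ Brownian increments.

By a maximal coupling and interpolation with independent Brownian bridges, an extension of the probability space carries a Brownian motion $\widetilde W$ whose increments equal this vector with probability $1-o(1)$. On that event, the model with $Q_n$ and $\widetilde W$ produces exactly the data of the model $P'$. Together with Step 2 this proves (ii).\qed

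\subsection{Proof of Theorem \ref{thm3}}

The upper bounds follow from Theorem \ref{thm1}(i). For part (i) we use case (c) and
\[
\cI_n(n^{\al/8})\ge(\al/8-\gamma)\,\tau_n^{-1}\log n.
\]
For part (ii) we use case (a) with $u_n^{2+\al}=\De_n\log^3n$ in the first class, and case (b) in the second. Both give $u_n^{-\al}\ge N_n/\log^2n$. By concavity, $\cI_n(u_n^{-\al})\ge\cI_n(N_n)/\log^2n$. If $\tau_nN_n\ge\log^4n$, then $\tau_nu_n^{-\al}\ge(\tau_nN_n)^{1/2}$, and so $\cI_n(u_n^{-\al})\ge\cI_n(N_n)/2$. Whenever an exact rate is claimed we have $\tau_n\ge u_n^\al$, so these bounds also apply to $\be(q)$.

For the lower bounds take the symmetric stable $\nu$ with $\nu(|z|>r)=r^{-\al}$. Let $B$ be uniform on $[-2,-1]\cup[1,2]$, and let $L$ be independent of $B$ and uniform on $[0,1]$. Put $\sigma=1$, $a=a'=\sigma'=0$ and $X=0$. Then Condition \ref{condLB} holds. For large $n$, all models in Theorem \ref{thm2} satisfy Condition \ref{cond} and (G) and have uniform lags. Those in Theorem \ref{thm2}(i) also satisfy (P) if $\al<1$.

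Choose $h$ so small that the total variation distance is eventually at most $1/2$. The two values of $\be(q)$ differ by $2c\,\cI_n(N_n)^{-1/2}$ for some $c>0$. In one of the two models, any estimator therefore has an error of at least $c\,\cI_n(N_n)^{-1/2}$ with probability at least $1/4$. This is \eqref{LB} for both classes in part (ii). Part (i) follows from Theorem \ref{thm2}(i) in the same way, since $\cI_n(n^{\al/2})\le\tau_n^{-1}\log(1+n)$.\qed

\end{document}
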